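# HOW MUCH OF A TIME SERIES MUST BE READ TO CERTIFY ITS SIGNAL-TO-NOISE RATIO?

Claude

*Autonomous unpublished manuscript*

> **Abstract.** The signal-to-noise ratio (SNR) of a very long record is often assessed from a small part of it, without knowing whether the noise has short or long memory. We find the order of the shortest confidence interval that can be obtained by reading $N$ of the $n$ observations. All sequential sampling schemes are allowed, and coverage must hold uniformly over smooth signals and superpositions of power-law noises. A two-stage scheme that does not know the memory attains the lower bound with no logarithmic loss. Under long memory a polynomially small fraction of the record is as good as all of it, and we identify that fraction. A valid interval can require polynomially more observations than a point estimate of the same accuracy, because the signal can conceal a faint long-memory source. Randomly placed blocks of consecutive observations can be polynomially suboptimal for every block length.

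## 1. Introduction

The SNR compares the power of the structural part of a record with that of its random part. Consider the model
$$
Y_i=s(i/n)+\varepsilon_i,\qquad i=1,\dots,n,
$$
where $s$ is smooth and $\{\varepsilon_i\}$ is a centered stationary sequence with variance $\sigma^2$. The signal power and the SNR are
$$
P(s):=\int_0^1\Big(s(t)-\int_0^1 s\Big)^2dt,\qquad \mathrm{SNR}:=10\log_{10}\frac{P(s)}{\sigma^2}.
$$
We say that the noise has *index* $\gamma\in(0,1]$ if its spectral density is of order $|\lambda|^{\gamma-1}$. Thus $\gamma=1$ is short memory and $\gamma<1$ is $1/f$-type noise.

Motivated by audio and EEG records, Giordano and Coretto (2020) proposed an SNR interval with two attractive features. It reads only some randomly placed blocks, and it does not need to know the memory of the noise. This raises a natural question: **how much of the record must be read, and where, if the interval is to be valid whatever the memory?**

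The main contribution of this paper is the answer. Suppose that $s$ has $p$ derivatives. Suppose also that the noise is a sum of sources, for example ARMA or ARFIMA processes, whose indices are known only to be at least $\gamma_0$. If the actual index is $\gamma$ and $N$ observations may be read, the optimal squared length, in the worst case over signals, is of order
$$
\underbrace{\frac1N+n^{-\gamma}}_{\text{estimation error}}
+\underbrace{(Nn^{\gamma})^{-\frac{2p+\gamma_0}{4p+\gamma}}+n^{-\frac{2\gamma(2p+\gamma_0)}{4p+2\gamma-1}}}_{\text{noise that cannot be ruled out}} .
\tag{1}
$$
The last two terms arise because the error of an SNR statistic depends on the noise at about one cycle per record, where noise cannot be told from signal. A faint source of index $\gamma_0$ must therefore be excluded at higher frequencies, where it is buried in the other sources. The third term can dominate only if $\gamma>2\gamma_0$, and the fourth only if $\gamma>\gamma_0+1/2$.

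For comparison, the interval of Giordano and Coretto (2020) is studied at a fixed data-generating process, and its stated order of length is larger than $N^{-1/5}$. With their smoothness $p=2$ and short memory, (1) gives length $O(N^{-4/9})$ with uniform coverage. Their assumptions also admit nonlinear mixing noise, which we do not treat. None of their results is used below.

Regression under long memory was studied by Hall and Hart (1990). Inference with unknown memory was developed by Robinson (1997), Hall, Jing and Lahiri (1998) and Bai, Taqqu and Zhang (2016), among others. These works use the whole record and give pointwise guarantees. Uniform coverage is known to obstruct adaptation to smoothness (Low, 1997; Cai and Low, 2004) and inference on a spectrum at zero (Pötscher, 2002). Herrera-Marín (2026) shows that uniformly valid intervals for a Hawkes branching ratio cannot adapt to lighter memory. In (1) adaptation is complete in one region and partial in the others.

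On the sampling side, Lu, Banerjee and Michailidis (2017) locate change points from a small part of a long series. Castro, Lugosi and Savalle (2014) detect correlations by adaptive sensing, with a fresh independent vector in each round. Here all observations come from one dependent record. We know of no earlier result on the budget problem (1).

Section 2 gives the assumptions and Section 3 the procedure. Section 4 states the matching upper and lower bounds. Section 5 derives the required budget and studies random blocks. Section 6 concludes, and the Appendix contains the proofs.

## 2. Setup and assumptions

Write $\|s\|_{(p)}^2=\sum_{j=0}^p\int_0^1(s^{(j)})^2$ and $s_0(t)=\sin 2\pi t$. The following constants are fixed and known: an integer $p\ge1$, $\gamma_0\in(0,1]$, $\rho\in[0,1)$, $\alpha\in(0,1/6)$ and $B>\max\{3,\|s_0\|_{(p)}\}$.

**A1.** *The signal belongs to $\mathcal S:=\{s\in C^p[0,1]:\|s\|_{(p)}\le B,\ P(s)\ge1/B\}$.*

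**A2.** *The noise is $\varepsilon_i=\sum_j\psi_{ij}\xi_j$, where the $\xi_j$ are independent with mean $0$, variance $1$ and $\mathrm E\xi_j^4\le B$. Its covariances are $\mathrm{Cov}(\varepsilon_i,\varepsilon_{i+h})=\int_{-\pi}^{\pi}e^{\mathrm ih\lambda}f(\lambda)d\lambda$. For some measure $\mu$ on $[\gamma_0,1]$,*
$$
\frac1B\le\mu([\gamma_0,1])\le B,\qquad
\Big|\log\frac{f(\lambda)}{\varphi_\mu(\lambda)}\Big|\le B|\lambda|^\rho,
\quad\text{where }\ \varphi_\mu(\lambda):=\int|\lambda|^{u-1}\mu(du).
\tag{2}
$$

Let $\mathcal F$ be the set of spectral densities satisfying (2). For suitable $B$, it contains those of stationary invertible ARMA and ARFIMA processes and of fractional Gaussian noises with index at least $\gamma_0$. It also contains sums of these.

The exponent $\rho$ measures how closely each source follows a power law, as in Giraitis, Robinson and Samarov (1997). The examples above allow every $\rho<1$. When $\rho=0$, only the order of magnitude of $f$ is restricted.

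The next assumption is used to evaluate length. It is not needed for coverage.

**A3.** *Condition (2) holds with some $B'<B$ in place of $B$ and with a finitely supported $\mu$. The smallest support point is denoted by $\gamma$.*

A *procedure with budget $N$* reads at most $N$ of the $Y_i$ and returns an interval $\mathcal I$. Each position may depend on the values already read and on auxiliary randomness. The procedure is *honest* if $\Pr(\mathrm{SNR}\in\mathcal I)\ge1-\alpha$ whenever A1 and A2 hold.

## 3. The two-stage sampling procedure

The procedure uses scattered observations to estimate the SNR and clustered observations to bound the low-frequency noise.

**The SNR statistic.** Partition $\{1,\dots,n\}$ into intervals with lengths in $[\sqrt n,3\sqrt n]$. Independently for $l=1,\dots,M$, draw $i_l$ and $i_l''$ independently and uniformly from $\{1,\dots,n\}$. Then draw $i_l'$ uniformly from the interval containing $i_l$. Put
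$$
\hat P=\frac1M\sum_lY_{i_l}(Y_{i_l'}-Y_{i_l''}),\quad
\hat V=\frac1M\sum_lY_{i_l}(Y_{i_l}-Y_{i_l'}),\quad
\widehat{\mathrm{SNR}}=10\log_{10}\frac{\hat P\vee c_0}{\hat V\vee c_0},
\tag{3}
$$
where $c_0>0$ is a lower bound for $P(s)$ and $\sigma^2$ under A1 and A2.

**Noise power at $k$ cycles per record.** For a measure $\nu'$ on $[\gamma_0,1]$ define
$$
a_{\nu'}(k):=\int(k/n)^u\,\nu'(du),\qquad 1\le k\le n .
$$
Let $\Psi(x)=|2\sin(x/2)|^{2p+2}/x^2$. We write $a=a_\nu$ for the particular measure
$$
\nu(du):=\Big(\int_{\mathbb R}\Psi(x)|x|^{u-1}dx\Big)\mu(du).
$$
The error of (3) is governed by $a(1)$, which must be extrapolated from larger values of $k$.

Let $m=n/k$ be an integer, with $k\ge2(p+1)$, and let $\nabla_mx_i=x_{i+m}-x_i$. Draw window positions $J_1,\dots,J_L$ uniformly from $\{0,\dots,n-(p+1)m\}$ and offsets $U_{lr}$ uniformly from $\{1,\dots,m\}$, all independently. Define
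$$
D_l=\frac1q\sum_{r=1}^{q}\nabla_m^pY_{J_l+U_{lr}},\quad
D_l'=\frac1q\sum_{r=q+1}^{2q}\nabla_m^pY_{J_l+U_{lr}},\quad
\hat a(k;L,q)=\frac1L\sum_{l=1}^LD_lD_l' .
\tag{4}
$$
This is a sparsely sampled, higher-order version of the variance of Allan (1966). It reads at most $2(p+1)Lq$ observations.

---

**Algorithm 1.** *Input:* the budget $N$ and a large constant $G$. Set $M=\lfloor N/G^2\rfloor$, $\bar k=M^{1/(2p)}$ and
$$
\mathcal K=\{n2^{-j}:j\in\mathbb N\}\cap[G,\bar k],\qquad
w_k=\min\{k^{1/2},\,Mk^{-2p},\,(n/k)^\rho\},\qquad t_k=w_kk^{-2p}.
$$
Use fresh auxiliary randomness for each statistic.

1. Compute $\widehat{\mathrm{SNR}}$ from (3).
2. For $k\in\mathcal K$ compute $\tilde a_k=\hat a(k;\lceil G\bar k/k\rceil,\lceil k^{2p}\rceil)$. Let $\hat k$ be the largest $k$ with $\tilde a_k\le Gt_k$, or $\min\mathcal K$ if there is none.
3. With $w=w_{\hat k}$, compute $\hat a_k=\hat a(k;\lceil w^2\rceil,\lceil k^{2p}/w\rceil)$ for $k\in\mathcal K$, $k\le\hat k$.
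4. Let $\hat v$ be the supremum of $a_{\nu'}(1)$ over nonnegative measures $\nu'$ on $[\gamma_0,1]$ such that
$$
|a_{\nu'}(k)-\hat a_k|\le G^3\,\hat k\,k^{-2p-1}\qquad(k\in\mathcal K,\ k\le\hat k).
\tag{5}
$$
Set $\hat v=0$ if there is no such measure.

*Output:* $\mathcal I=\big[\widehat{\mathrm{SNR}}\pm G\,(M^{-1}+\hat v)^{1/2}\big]$.

---

The signal contaminates (4) by an amount of order at most $k^{-2p}$. Step 2 finds the highest frequency at which the noise power can still be measured to that accuracy. The three entries of $w_k$ are the limits set by the length of the record, by the budget and by the model (2). Step 4 is a linear program over measures.

## 4. Optimal interval length

Define
$$
\kappa_1=(Nn^\gamma)^{\frac1{4p+\gamma}},\qquad
\kappa_2=n^{\frac{2\gamma}{4p+2\gamma-1}},\qquad
\kappa_3=n^{\frac{\gamma+\rho}{2p+\gamma+\rho}},\qquad
\kappa=\min_j\kappa_j,
$$
and
$$
\ell_{N,n}^2:=N^{-1}+n^{-\gamma}+\kappa^{-(2p+\gamma_0)} .
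$$

**Theorem 1.** *There are $G$ and $N_0$, depending only on $(p,\gamma_0,\rho,B,\alpha)$, such that Algorithm 1 has budget $N$ and is honest whenever $N_0\le N\le n$. If A3 also holds, there are $C_f$ and $N_f$ such that*
$$
\inf_{s\in\mathcal S}\Pr\big(|\mathcal I|\le C_f\,\ell_{N,n}\big)\ge1-\alpha\qquad(N_f\le N\le n).
$$

**Theorem 2.** *Let the noise be Gaussian with spectral density $f$ satisfying A3. There is $c_f>0$ such that, for all $1\le N\le n$, every honest procedure with budget $N$ satisfies*
$$
\sup_{s\in\mathcal S}\Pr\big(|\mathcal I|\ge c_f\,\ell_{N,n}\big)\ge1-3\alpha .
$$

Thus a single procedure is rate optimal at every Gaussian noise satisfying A3. It knows neither $\gamma$ nor the number of sources.

**Remark 1.** We have $\kappa_3\ge\kappa_2$ exactly when $\rho(4p-1)\ge\gamma$. Hence $\ell_{N,n}^2$ has order (1) as soon as $\rho\ge1/(4p-1)$. In that range the lower bound uses only Gaussian noises with densities $f+A|\lambda|^{\gamma_0-1}$, so one unknown amplitude already causes the whole loss. When $\rho=0$ there is a polynomial loss at $N=n$ for every $\gamma>\gamma_0$.

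**Remark 2.** In terms of the Hurst index $H=1-\gamma/2$, the threshold $\gamma-\gamma_0=1/2$ is a gap of $1/4$. The same gap decides when a sum of fractional Brownian motions is equivalent to one of its terms (Cheridito, 2001; van Zanten, 2007). Beyond this gap, an unknown signal forces a polynomial loss even if the whole record is read. For example, take white noise, $p=2$, $\rho\ge1/7$ and $\gamma_0<1/2$. The SNR can be estimated at rate $n^{-1/2}$, but the optimal honest length is $n^{-(4+\gamma_0)/9}$.

## 5. The reading budget and random blocks

We can now say when further reading stops helping.

**Corollary 1.** *Let $\rho\ge1/(4p-1)$. Then $\ell_{N,n}=O(\ell_{n,n})$ if and only if $N^\star=O(N)$, where $N^\star$ is given below.*

| Regime | Order of $\ell_{n,n}$ | $N^\star$ |
|---|---|---|
| $\gamma\le2\gamma_0$ | $n^{-\gamma/2}$ | $n^{\gamma}$ |
| $2\gamma_0<\gamma\le\gamma_0+\frac12$ | $n^{-\gamma/2}$ | $n^{\gamma(2p+\gamma-\gamma_0)/(2p+\gamma_0)}$ |
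| $\gamma>\gamma_0+\frac12$ | $n^{-\gamma(2p+\gamma_0)/(4p+2\gamma-1)}$ | $n^{\gamma(4p+1)/(4p+2\gamma-1)}$ |

*The exponent of $N^\star$ is less than one if and only if $\gamma<1$.*

By Lemma 3 in the Appendix, $n^\gamma$ observations always suffice to estimate the SNR with error $O(n^{-\gamma/2})$. In the first regime they also suffice to certify this accuracy. In the second, certifying it takes polynomially more observations. In the third it cannot be certified at all.

The three noises simulated by Giordano and Coretto (2020) have $\gamma=0.4$, $0.8$ and $1$. With $p=2$ and $\gamma_0=0.4$, their budgets are $n^{0.4}$, $n^{0.8}$ and $n$.

Their sampling scheme draws $K$ starting points uniformly without replacement from $\{1,\dots,n-b+1\}$ and reads $b$ consecutive values from each. The next bound holds however those values are processed.

**Theorem 3.** *Let $\gamma_0<1/2$, let the noise be as in Theorem 2, and let $N=Kb\le n/2$. Every honest procedure based on this scheme satisfies $\sup_{s\in\mathcal S}\Pr(|\mathcal I|\ge c_f\tilde\ell)\ge1-3\alpha$, where $c_f>0$ does not depend on $K,b,n$ and*
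$$
\tilde\ell^{\,2}=\frac{b^{1-\gamma}}N+\min\Big\{N^{-\frac{4p+2\gamma_0}{4p+1}},\ \frac{n^{-\gamma_0}}{\sqrt{Nb}}\Big\}.
$$

Long blocks waste observations on correlated neighbours, while short blocks miss a faint slow source. For instance, let $p=2$, $\gamma_0=0.1$, $\gamma=0.8$ and $N\asymp\sqrt n$. Algorithm 1 has length of order $n^{-1/4}$. Considering $b\ge n^{3/14}$ and $b<n^{3/14}$ separately gives $\tilde\ell\gtrsim n^{-8/35}$ for every $b$.

## 6. Conclusions and final remarks

We determined the optimal honest length for the SNR at every reading budget, and the budget at which it stops improving. An optimal scheme combines scattered observations with clusters whose width and density are chosen from the data.

The results concern rates. The constant $G$ is conservative, and we make no claim about numerical performance. The lower bounds are worst-case over signals. Coverage holds for arbitrary mixtures of power laws, but the length is shown to be optimal only for finite mixtures.

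## Appendix

Positive constants $c,C$ depend only on $(p,\gamma_0,\rho,B)$. Where A3 is assumed they may also depend on $f$ and $\alpha$. Under A1 and A2,
$$
f\asymp\varphi_\mu\ge c,\qquad \sigma^2\asymp a(n)\asymp1,\qquad a(1)\ge c/n,\qquad \|s\|_\infty\le C .
$$
Also $d\nu/d\mu\asymp1$, and $a$ is nondecreasing.

For a symmetric matrix $T$ we have $\mathrm{Var}(\xi^\top T\xi)=2\sum_{i\ne j}T_{ij}^2+\sum_iT_{ii}^2(\mathrm E\xi_i^4-1)$. Hence a vector $x$ that is linear in $\xi$ and has covariance matrix $\Gamma$ satisfies
$$
\mathrm{Var}(x^\top x)\le B\operatorname{tr}\Gamma^2\le B\|\Gamma\|\operatorname{tr}\Gamma .
\tag{6}
$$
For scalar $x$ this gives $\mathrm Ex^4\le C(\mathrm Ex^2)^2$. In particular $\mathrm EY_i^4\le C$.

**Lemma 1.** *Assume A2, let $m\le n$ be a positive integer and put $k=n/m$.*

*(i) The covariance matrix of $m$ consecutive errors has norm at most $Cm\,a(k)$.*

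*(ii) The sequence $e_j=m^{-1}\sum_{i=1}^m\nabla_m^p\varepsilon_{j+i}$ has spectral density at most $Cm\,a(k)$. Its variance $v_k$ satisfies $v_k\asymp a(k)$ and $|v_k-a(k)|\le C(k/n)^\rho a(k)$.*

*Proof.* (i) A unit vector $x\in\mathbb R^m$ has a Fourier transform with $|\hat x|^2\le m$ and $\int|\hat x|^2=2\pi$. Splitting the integral at $|\lambda|=1/m$ gives $\int|\hat x|^2|\lambda|^{u-1}d\lambda\le Cm^{1-u}$. Now integrate against $\mu$.

(ii) The spectral density is
$$
\Psi(m\lambda)\frac{\lambda^2}{4\sin^2(\lambda/2)}f(\lambda)=\Psi(m\lambda)\varphi_\mu(\lambda)e^{O(|\lambda|^\rho)} .
$$
Since $\Psi(x)\le C\min(x^2,x^{-2})$, we have $\Psi(m\lambda)|\lambda|^{u-1}\le Cm^{1-u}$, which proves the first claim. Integrating over $|\lambda|\le1/m$ gives $v_k\ge c\,a(k)$. Finally $\int_{\mathbb R}\Psi(m\lambda)\varphi_\mu(\lambda)d\lambda=a(k)$, so
$$
|v_k-a(k)|\le C\int_{\mathbb R}\Psi(m\lambda)|\lambda|^\rho\varphi_\mu(\lambda)d\lambda\le Cm^{-\rho}a(k).
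$$
The last step uses $u+\rho\le1+\rho<2$. ∎

**Lemma 2.** *Assume A1 and A2. Then $\hat a(k;L,q)=X+Z$, where $X\ge0$, $\mathrm EX\le Ck^{-2p}$ and*
$$
\mathrm E(Z-v_k)^2\le C\Big(\frac1L+\frac1k\Big)\Big(a(k)+\frac1q+k^{-2p}\Big)^2 .
$$

*Proof.* Let $n'\ge n/2$ be the number of window positions. Define $d_j$ as $e_j$, with $s(i/n)$ in place of $\varepsilon_i$.

The $p$th difference of $s$ at $t$ with step $1/k$ equals $k^{-p}\mathrm E\,s^{(p)}(t+V/k)$. Here $V$ is a sum of $p$ independent uniform variables on $[0,1]$, so its density is at most one. Jensen's inequality gives
$$
d_j^2\le k^{1-2p}\int_{j/n}^{j/n+(p+1)/k}(s^{(p)})^2 .
$$
Each point lies in at most $Cm$ of these intervals, so $\sum_jd_j^2\le Cn'k^{-2p}$. Thus $X=L^{-1}\sum_ld_{J_l}^2$ has the stated properties.

Put $x_l=D_l-d_{J_l}$ and $x_l'=D_l'-d_{J_l}$. Then $Z$ is the average of
$$
W_l=d_{J_l}(x_l+x_l')+x_lx_l' .
$$
Given $Y$ and $J_l=j$, the variable $x_l-e_j$ is a centered mean of $q$ i.i.d. terms. Together with (6), this gives $\mathrm E(x_l^4\mid J_l=j)\le C(a(k)+1/q)^2$, and likewise for $x_l'$. Therefore
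$$
\mathrm EW_l^2\le C\big(a(k)+1/q+k^{-2p}\big)^2 .
$$
Given $Y$, the $W_l$ are i.i.d. with mean $\bar W=\frac1{n'}\sum_j(e_j^2+2d_je_j)$. Hence $\mathrm E(Z-\bar W)^2\le\mathrm EW_1^2/L$ and $\mathrm E\bar W=v_k$.

Let $\Gamma$ be the covariance matrix of the $e_j$. By (6) and Lemma 1(ii),
$$
\mathrm{Var}\,\bar W\le\frac{C\|\Gamma\|}{n^2}\Big(\operatorname{tr}\Gamma+\sum_jd_j^2\Big)\le\frac Ck\,a(k)\big(a(k)+k^{-2p}\big).\qquad∎
$$

**Lemma 3.** *Assume A1 and A2. Then $\mathrm E|\widehat{\mathrm{SNR}}-\mathrm{SNR}|\le C(M^{-1}+a(1))^{1/2}$.*

*Proof.* Use the inner product $\langle x,y\rangle=n^{-1}\sum x_iy_i$, and identify $s$ with $(s(i/n))_i$. Let $\Pi$ average over the intervals of the partition, and let $\Pi_0$ average over the whole record. Put $\Pi_1=\Pi-\Pi_0$ and $\Pi_2=\mathrm{Id}-\Pi$.

Given $Y$, the statistics $\hat P$ and $\hat V$ have means $\|\Pi_1Y\|^2$ and $\|\Pi_2Y\|^2$. Their expected conditional variances are at most $C/M$. Expand
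$$
\|\Pi_jY\|^2=\|\Pi_js\|^2+2\langle\Pi_js,\varepsilon\rangle+\|\Pi_j\varepsilon\|^2 .
$$
Since $|s(t)-s(t')|^2\le B^2|t-t'|$, we have $\|\Pi_2s\|^2\le Cn^{-1/2}$ and $\|\Pi_1s\|^2=P(s)+O(n^{-1/2})$. The cross terms are centered, with variance at most $Ca(1)$ by Lemma 1(i).

The same lemma and the Cauchy–Schwarz inequality give
$$
\mathrm E\|\Pi_1\varepsilon\|^2\le\mathrm E\|\Pi\varepsilon\|^2\le Ca(\sqrt n)\le C\{a(1)a(n)\}^{1/2}\le Ca(1)^{1/2}.
$$
Finally $\|\Pi_2\varepsilon\|^2=\|\varepsilon\|^2-\|\Pi\varepsilon\|^2$, and $\mathrm{Var}\|\varepsilon\|^2\le Ca(1)$ by (6). As $a(1)\ge c/n$, we obtain
$$
\mathrm E|\hat P-P(s)|+\mathrm E|\hat V-\sigma^2|\le C(M^{-1}+a(1))^{1/2}.
$$
The map $x\mapsto\log(x\vee c_0)$ is Lipschitz, and the result follows. ∎

The next lemma uses a polynomial majorant of Chebyshev–Markov type (see Karlin and Studden, 1966).

**Lemma 4.** *Assume A3, with $d$ support points, and let $4^d\le k\le n$. Suppose that a nonnegative measure $\nu'$ on $[\gamma_0,1]$ satisfies $|a_{\nu'}(2^{-r}k)-a(2^{-r}k)|\le\tau$ for $r=0,\dots,2d$. Then*
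$$
a_{\nu'}(1)\le C(n^{-\gamma}+\tau k^{-\gamma_0}).
$$

*Proof.* If $\gamma=\gamma_0$, use $a_{\nu'}(1)\le k^{-\gamma_0}a_{\nu'}(k)$ and $a(k)\le C(k/n)^\gamma$.

Otherwise fix $\bar x\in(2^{-\gamma},2^{-\gamma_0})$. Let $y=\log_2k\ge2d$ and $F(x)=x^y$, so that $F(2^{-u})=k^{-u}$. On $[1/2,\bar x]$, the derivatives of $F$ of orders $0,\dots,2d$ are bounded by $(2y)^{2d}\bar x^{\,y}\le Ck^{-\gamma_0}$.

Let $x_1,\dots,x_d$ be the values of $2^{-u}$ on the support of $\nu$, and put $\omega(x)=\prod_i(x-x_i)$. Let $H$ be the polynomial of degree at most $2d-1$ that matches $F$ and $F'$ at these nodes. By Newton's formula its coefficients are $O(k^{-\gamma_0})$.

The interpolation remainder formula gives $F-H\le Ck^{-\gamma_0}\omega^2$ on $[1/2,\bar x]$. The same inequality holds on $[\bar x,2^{-\gamma_0}]$, because there $\omega^2\ge c$ and $|F|+|H|\le Ck^{-\gamma_0}$.

Hence $H+Ck^{-\gamma_0}\omega^2=\sum_{r=0}^{2d}Q_rx^r$ majorizes $F$ on $[1/2,2^{-\gamma_0}]$, equals $F$ at the nodes, and has $\sum|Q_r|\le Ck^{-\gamma_0}$. Consequently
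$$
a_{\nu'}(1)\le\sum_rQ_ra_{\nu'}(2^{-r}k)\le\sum_rQ_ra(2^{-r}k)+C\tau k^{-\gamma_0}=a(1)+C\tau k^{-\gamma_0}.
$$
Since $a(1)\le Cn^{-\gamma}$, the lemma follows. ∎

**Proof of Theorem 1.** Until $G$ is fixed, constants do not depend on it. Note that $w_k\ge1$ on $\mathcal K$.

*Budget.* Step 1 reads at most $3M$ values. Step 2 reads at most $CG\bar k\sum_{k\in\mathcal K}k^{2p-1}\le CGM$. Step 3 involves at most $\hat k$ frequencies and has $w^2\le\hat k$, so it reads at most $C(w\hat k^{2p}+\hat k^2)\le CM$. The total is at most $N$ when $G$ is large.

*Choice of frequency.* Put $R(k)=a(k)/t_k$. Since $w_{2k}\le\sqrt2\,w_k$, we have $R(2k)\ge2R(k)$. For $N\ge N_0(G)$ the grid is nonempty and
$$
R(\min\mathcal K)\le C(2G)^{2p}(2G/n)^{\gamma_0}\le1 .
$$
Let $k_*$ be the largest grid point with $R(k_*)\le1$. Lemmas 1 and 2 give $\mathrm E|\tilde a_{k_*}|\le Ct_{k_*}$. So $k_*$ passes the test in Step 2 with probability at least $1-C/G$.

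Suppose that $R(k)>G^2$. If $k$ passes the test, then $Z\le a(k)/G\le v_k/2$ for large $G$, because $X\ge0$. Here $1/q+k^{-2p}\le2t_k\le2a(k)$. By Lemma 2 and Chebyshev's inequality, this event has probability at most $C\{k/(G\bar k)+1/k\}$. These bounds sum over $\mathcal K$ to at most $C/G$.

Thus, with probability at least $1-C/G$,
$$
\hat k\in\mathcal K_*:=\{k\in\mathcal K:k\ge k_*,\ R(k)\le G^2\}.
$$
This set is deterministic and has at most $2+2\log_2G$ elements.

*Coverage.* For the analysis, run Step 3 with each fixed $k'\in\mathcal K_*$ in place of $\hat k$. Let $w=w_{k'}$ and $k\le k'$. Then
$$
a(k)+\frac1q+k^{-2p}\le3G^2wk^{-2p},\qquad
\frac1L+\frac1k\le\frac{2k'}{kw^2},\qquad (k/n)^\rho\le\frac1w .
$$
Lemmas 1 and 2 yield $\mathrm E|\hat a_k-a(k)|\le CG^2(k'/k)^{1/2}k^{-2p}$. So the true $\nu$ violates (5) at $k$ with probability at most $CG^{-1}(k/k')^{1/2}$.

Sum this bound over $k\le k'$ and $k'\in\mathcal K_*$. The event
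$$
\mathcal E=\{\hat k\in\mathcal K_*\text{ and }\nu\text{ satisfies (5)}\}
$$
then has probability at least $1-CG^{-1}\log G$. On $\mathcal E$ we have $\hat v\ge a(1)$. By Lemma 3 and Markov's inequality, the probability that $\mathcal E$ fails or $\mathrm{SNR}\notin\mathcal I$ is at most $CG^{-1}\log G$. Fix $G$ so that this is at most $\alpha$.

*Length.* Under A3 we have $a(k)\asymp(k/n)^\gamma$. As $M\asymp N$,
$$
R(k)\asymp\max\big\{(k/\kappa_1)^{4p+\gamma},\ (k/\kappa_2)^{2p+\gamma-1/2},\ (k/\kappa_3)^{2p+\gamma+\rho}\big\}.
$$
Either $2k_*>\bar k$ or $R(2k_*)>1$. Hence $k_*\ge c\min(\bar k,\kappa)$, which exceeds $4^dG$ for $N\ge N_f$.

On $\mathcal E$, every $\nu'$ satisfying (5) therefore meets the hypothesis of Lemma 4 with $k=\hat k$ and $\tau=C\hat k^{-2p}$. It follows that
$$
\hat v\le C\big(n^{-\gamma}+k_*^{-2p-\gamma_0}\big)\le C\ell_{N,n}^2,
$$
where we used $\bar k^{-2p}=1/M$. ∎

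We turn to the lower bounds. The *transcript* of a procedure consists of its auxiliary randomness and the positions and values it reads. Let $S$ be the set of positions read, and let a subscript $S$ denote restriction to it. Write $T(h)$ for the $n\times n$ covariance matrix with spectral density $h$, and put $z(\lambda)=(e^{\mathrm ij\lambda})_j$.

**Lemma 5.** *Let $\Sigma=T(f_0)$ with $f_0\ge c$. Let $\mathrm{KL}$ denote the Kullback–Leibler divergence of the transcript law under $N(\theta_0,\Sigma)$ relative to that under an alternative. Maxima are over the sets $S$ that the procedure can produce.*

*(i) For the alternative $N(\theta_0+\theta,\Sigma)$, we have $2\,\mathrm{KL}\le\max_S\theta_S^\top\Sigma_S^{-1}\theta_S$.*

*(ii) For the alternative $N(\theta_0,T(f_0+h))$, with $h\ge0$ even and bounded,*
$$
2\,\mathrm{KL}\le\max_S\int_{-\pi}^{\pi}\frac{h^2}{f_0}\;z_S^*\Sigma_S^{-1}z_S\,d\lambda .
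$$

*Proof.* Condition on the auxiliary randomness. The event $\{S=S_0\}$ is then determined by $Y_{S_0}$. So the law of the unread values given the transcript is the ordinary Gaussian conditional law. By the chain rule, $\mathrm{KL}$ equals the divergence for the full record minus the expected divergence between these conditional laws.

(i) The full divergence is $\frac12\theta^\top\Sigma^{-1}\theta$. The conditional one is $\frac12(\theta^\top\Sigma^{-1}\theta-\theta_S^\top\Sigma_S^{-1}\theta_S)$, whatever the values read. Subtracting proves the claim.

(ii) Pass to $\Sigma^{-1/2}(Y-\theta_0)$. Reading $Y_S$ means observing the orthogonal projection $\Pi_S$ of this vector on the span of the columns of $\Sigma^{1/2}$ indexed by $S$. Put
$$
Q=\mathrm{Id}-\Pi_S,\qquad \Delta=T(h),\qquad D=\Sigma^{-1/2}\Delta\Sigma^{-1/2},\qquad \Omega=D(\mathrm{Id}+D)^{-1}.
$$
The two precision matrices are $\mathrm{Id}$ and $\mathrm{Id}-\Omega$. With $\phi(x)=-x-\log(1-x)$, the full divergence is $\frac12\operatorname{tr}\phi(\Omega)$.

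The conditional precision matrices are the compressions of these two to the range of $Q$. Dropping the nonnegative contribution of the conditional means, we see that the conditional divergence is at least $\frac12\operatorname{tr}\phi(Q\Omega Q)$.

The matrix $Q\Omega Q$ has the same eigenvalues as $\Omega^{1/2}Q\Omega^{1/2}=\Omega-\Omega^{1/2}\Pi_S\Omega^{1/2}$. Since $\phi$ is convex on $[0,1)$, so is $X\mapsto\operatorname{tr}\phi(X)$ on symmetric matrices with spectrum in $[0,1)$. Its gradient at $\Omega$ is $\phi'(\Omega)=D$. Hence
$$
\operatorname{tr}\phi(\Omega)-\operatorname{tr}\phi(Q\Omega Q)\le\operatorname{tr}(\Pi_S\Omega D)\le\operatorname{tr}(\Pi_SD^2)=\operatorname{tr}\{\Sigma_S^{-1}(\Delta\Sigma^{-1}\Delta)_S\}.
$$
The Cauchy–Schwarz inequality gives $(x^\top\Delta y)^2\le(x^\top\Sigma x)\,y^\top T(h^2/f_0)y$. Taking $x=\Sigma^{-1}\Delta y$ shows that
$$
\Delta\Sigma^{-1}\Delta\preceq T(h^2/f_0)=\int(h^2/f_0)\,zz^*\,d\lambda,
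$$
which completes the proof. ∎

**Lemma 6.** *Let $\Sigma=T(f_0)$ with $f_0\ge c|\lambda|^{\gamma-1}$. For every finitely supported $\vartheta:\mathbb Z\to\mathbb C$, every $S$ and every $b>0$,*
$$
\vartheta_S^*\Sigma_S^{-1}\vartheta_S\le Cb^{\gamma-1}\sum_{j\in\mathbb Z}\big(|\vartheta_j|^2+b^2|\vartheta_{j+1}-\vartheta_j|^2\big).
\tag{7}
$$
*In particular, if $|S|\le N$, $\theta=(s_0(j/n))_j$ and $1/n\le|\lambda|\le\pi$, then*
$$
\theta_S^\top\Sigma_S^{-1}\theta_S\le C\min(N,n^\gamma),\qquad z_S^*\Sigma_S^{-1}z_S\le C\min(N,n|\lambda|^{1-\gamma}).
\tag{8}
$$

*Proof.* For $x$ supported on $S$, Parseval's identity and the Cauchy–Schwarz inequality give $|x^*\vartheta|^2\le C(x^*\Sigma x)\int|\hat\vartheta|^2/f_0$. Take $x=\Sigma_S^{-1}\vartheta_S$ and use $1/f_0\le Cb^{\gamma-1}(1+b^2|1-e^{\mathrm i\lambda}|^2)$. This proves (7).

For the two bounds $CN$ in (8), take $b=1$ and extend the vector by zero outside $S$. For $Cn^\gamma$, take $b=n$ and extend $\theta$ by zero outside $\{1,\dots,n\}$, noting that $s_0(0)=s_0(1)=0$. For the last bound take $b=1/|\lambda|$ and $\vartheta_j=e^{\mathrm ij\lambda}(1-\mathrm{dist}(j,[1,n])/n)_+$. ∎

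The last lemma lets a random signal imitate part of the noise. A related device is used for variance estimation by Wang, Brown, Cai and Levine (2008). From now on all noises are Gaussian, and a pair $(s,f)$ denotes the corresponding model. For $1\le k\le n$ and $A>0$ put
$$
g=A|\lambda|^{\gamma_0-1},\qquad g_-=g\,\mathbb I\{|\lambda|\le k/n\},\qquad g_+=g-g_- .
$$

**Lemma 7.** *Assume A3, and let $\eta>0$ be a sufficiently small constant. Let $A\le\eta\, n^{\gamma_0}k^{-2p-\gamma_0}$. Suppose that, for some $f_1\in\mathcal F$, the transcript laws of an honest procedure under $(s_0,f+g_-)$ and $(s_0,f_1)$ are within $\alpha/2$ in total variation. Then*
$$
\sup_{s\in\mathcal S}\Pr\nolimits_{s,f}\big(|\mathcal I|\ge c\,\eta^{1/4}(An^{-\gamma_0})^{1/2}\big)\ge1-3\alpha .
$$

*Proof.* Let $\zeta$ be a centered Gaussian process, independent of the noise, with covariance $\int e^{\mathrm in\lambda(t-t')}g_-(\lambda)d\lambda$. It is band-limited, so its paths are smooth. Generate the data from $(s,f)$ with $s=s_0+\zeta$. The marginal law of the record is then that of $(s_0,f+g_-)$.

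We have $\mathrm E\|\zeta\|_{(p)}^2\le Ck^{2p}A(k/n)^{\gamma_0}\le C\eta$. Since $s_0$ satisfies both inequalities of A1 strictly, $\Pr(s\notin\mathcal S)\le C\eta$.

Next, $P(s)=\frac12+2\int s_0\zeta+P(\zeta)$. The variable $\int s_0\zeta$ is Gaussian with variance
$$
\varsigma^2=An^{-\gamma_0}\int_{-k}^k|x|^{\gamma_0-1}\Big|\int_0^1s_0(t)e^{\mathrm ixt}dt\Big|^2dx\ge cAn^{-\gamma_0}.
$$
Moreover
$$
\mathrm EP(\zeta)\le CA(k/n)^{\gamma_0}\le C\varsigma\,\eta^{1/2}k^{\gamma_0/2-p}\le C\eta^{1/2}\varsigma .
$$
Markov's inequality for $P(\zeta)$ and the bound on the Gaussian density now give, for every fixed $y$,
$$
\Pr\big(|P(s)-y|\le\eta^{1/4}\varsigma\big)\le C\eta^{1/4}.
$$
Take $y=\int f\big/\big(2\int f_1\big)\le C$. For $s\in\mathcal S$,
$$
|\mathrm{SNR}(s,f)-\mathrm{SNR}(s_0,f_1)|=10\,|\log_{10}(P(s)/y)|\ge c\,|P(s)-y| .
$$
By honesty, the probability that $s\in\mathcal S$ and $\mathcal I$ misses $\mathrm{SNR}(s,f)$ is at most $\alpha$. By honesty and the total variation bound, $\mathcal I$ misses $\mathrm{SNR}(s_0,f_1)$ with probability at most $3\alpha/2$. Hence, for small $\eta$,
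$$
\Pr\big(s\in\mathcal S,\ |\mathcal I|\ge c\eta^{1/4}\varsigma\big)\ge1-\tfrac52\alpha-C\eta^{1/4}\ge1-3\alpha .
$$
Conditioning on $\zeta$ finishes the proof. ∎

**Proof of Theorem 2.** Let $\eta$ be a small constant. First compare $(s_0,f)$ with $((1+\delta)s_0,f)$, where $\delta=\eta\max(N^{-1/2},n^{-\gamma/2})$. Both signals belong to $\mathcal S$, and their SNRs differ by at least $c\delta$. Lemma 5(i) and (8) give $\mathrm{KL}\le C\eta^2$. By Pinsker's inequality and honesty, under $(s_0,f)$ the interval contains both SNRs with probability at least $1-3\alpha$.

This proves the theorem unless
$$
\kappa^{2p+\gamma_0}<\min(N,n^\gamma),
\tag{9}
$$
which we now assume. Then $1<\kappa\le n$. We apply Lemma 7 with $k=\kappa$ and $A=\eta n^{\gamma_0}\kappa^{-2p-\gamma_0}$, so that $A(\kappa/n)^{\gamma_0}=\eta\kappa^{-2p}$. It remains to find $f_1$.

We have $\kappa^{2p+\gamma}\ge n^\gamma$. This is immediate if $\kappa$ equals $\kappa_2$ or $\kappa_3$. If $\kappa=\kappa_1$, it follows from $N>\kappa^{2p}$. Since $\gamma\ge\gamma_0$, we get $\kappa^{2p+\gamma_0}\ge n^{\gamma_0}$, that is, $A\le\eta$.

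Hence $\mu_1=\mu+A\delta_{\gamma_0}$ has mass at most $B$, and $\varphi_{\mu_1}=\varphi_\mu+g$. The ratio $(f+g)/\varphi_{\mu_1}$ lies between $1$ and $f/\varphi_\mu$, so $f+g\in\mathcal F$.

*Case $\kappa=\kappa_1$.* By (9), $\kappa^{4p+2\gamma_0}<Nn^\gamma=\kappa^{4p+\gamma}$, so $\gamma>2\gamma_0$. Take $f_1=f+g$. Apply Lemma 5(ii) with $f_0=f+g_-$ and $h=g_+$. By (8),
$$
\mathrm{KL}\le CNA^2\int_{\kappa/n}^\pi\lambda^{2\gamma_0-\gamma-1}d\lambda\le C\eta^2N\kappa^{-4p}(n/\kappa)^\gamma=C\eta^2 .
$$

*Case $\kappa=\kappa_2$.* By (9), $\kappa^{2p+\gamma_0}<n^\gamma=\kappa^{2p+\gamma-1/2}$, so $\gamma>\gamma_0+1/2$. With the same $f_1$, the other bound on $z_S^*\Sigma_S^{-1}z_S$ in (8) gives
$$
\mathrm{KL}\le CnA^2\int_{\kappa/n}^\pi\lambda^{2\gamma_0-2\gamma}d\lambda\le C\eta^2n\kappa^{-4p}(n/\kappa)^{2\gamma-1}=C\eta^2 .
$$

*Case $\kappa=\kappa_3$.* Take $f_1=f+g_-$, so that the two laws coincide. We check (2) with $\mu_1$. For $|\lambda|\le\kappa/n$ this was done above. For $|\lambda|>\kappa/n$,
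$$
\Big|\log\frac{f_1}{\varphi_{\mu_1}}\Big|\le B'|\lambda|^\rho+\frac g{\varphi_\mu}\le\big\{B'+C\eta\kappa^{-2p}(n/\kappa)^{\gamma+\rho}\big\}|\lambda|^\rho=(B'+C\eta)|\lambda|^\rho .
$$
Thus $f_1\in\mathcal F$ for small $\eta$.

In each case the total variation hypothesis of Lemma 7 holds for small $\eta$, by Pinsker's inequality. Since $An^{-\gamma_0}=\eta\kappa^{-2p-\gamma_0}\ge\eta\ell_{N,n}^2/3$, the theorem follows. ∎

**Proof of Corollary 1.** By Remark 1, $\ell_{N,n}^2$ has order (1). Call its four terms $T_1,\dots,T_4$. At $N=n$ we have $T_1\le T_2$, and $T_3\le T_4$ because $(4p-1)(1-\gamma)\ge0$. Also $T_4>T_2$ exactly when $\gamma>\gamma_0+1/2$. This gives the order of $\ell_{n,n}$.

If $\gamma\le2\gamma_0$, then $T_4\le T_2$ and $T_3\le(T_1T_2)^{1/2}$, so $N^\star=n^\gamma$. Otherwise, solving $T_3=\max(T_2,T_4)$ for $N$ gives the tabulated values. They are at least $n^\gamma$, so $T_1$ imposes no further condition.

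All three exponents lie between $\gamma$ and $\gamma(4p+1)/(4p+2\gamma-1)$. The latter is at most one, with equality only at $\gamma=1$. ∎

**Proof of Theorem 3.** Apply (7), with $b$ the block length, to $\vartheta_j=s_0(j/n)(1-\mathrm{dist}(j,S)/b)_+$. This sequence has at most $3N$ nonzero terms, and its increments are $O(1/b)$. Hence $\theta_S^\top\Sigma_S^{-1}\theta_S\le CNb^{\gamma-1}$. The two-point argument in the proof of Theorem 2, with $\delta^2=\eta^2b^{1-\gamma}/N$, gives the first term of $\tilde\ell^{\,2}$.

For the second term take
$$
k=N^{2/(4p+1)},\qquad A=\eta\min\{n^{\gamma_0}k^{-2p-\gamma_0},(Nb)^{-1/2}\},\qquad f_1=f+g .
$$
As before, $A\le\eta$ implies $f_1\in\mathcal F$.

Let $r(h)=\int e^{\mathrm ih\lambda}g_+d\lambda$, so that $|r(h)|\le CA$. The set $S$ is independent of the record, and $T(f+g_-)\succeq c\,\mathrm{Id}$. The Gaussian divergence formula, with $\log(1+x)-x/(1+x)\le x^2/2$ for $x\ge0$, therefore gives
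$$
\mathrm{KL}\le C\,\mathrm E\sum_{i,j\in S}r(i-j)^2 .
$$
Pairs within one block contribute at most $CKb^2A^2$. Given the start of one block, the start of another takes each value with probability at most $2/n$. By Parseval's identity and $\gamma_0<1/2$,
$$
\mathrm{KL}\le CNbA^2+\frac{CN^2}n\int g_+^2\le C\eta^2\big(1+N^2k^{-4p-1}\big)\le C\eta^2 .
$$
Pinsker's inequality and Lemma 7 give the second term. ∎

## References

Allan, D. W. (1966). Statistics of atomic frequency standards. *Proc. IEEE* 54, 221–230.

Bai, S., M. S. Taqqu and T. Zhang (2016). A unified approach to self-normalized block sampling. *Stochastic Process. Appl.* 126, 2465–2493.

Cai, T. T. and M. G. Low (2004). An adaptation theory for nonparametric confidence intervals. *Ann. Statist.* 32, 1805–1840.

Castro, R. M., G. Lugosi and P.-A. Savalle (2014). Detection of correlations with adaptive sensing. *IEEE Trans. Inform. Theory* 60, 7913–7927.

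Cheridito, P. (2001). Mixed fractional Brownian motion. *Bernoulli* 7, 913–934.

Giordano, F. and P. Coretto (2020). A Monte Carlo subsampling method for estimating the distribution of signal-to-noise ratio statistics in nonparametric time series regression models. *Stat. Methods Appl.* 29, 483–514. Preprint arXiv:1711.01762.

Giraitis, L., P. M. Robinson and A. Samarov (1997). Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. *J. Time Ser. Anal.* 18, 49–60.

Hall, P. and J. D. Hart (1990). Nonparametric regression with long-range dependence. *Stochastic Process. Appl.* 36, 339–351.

Hall, P., B.-Y. Jing and S. N. Lahiri (1998). On the sampling window method for long-range dependent data. *Statist. Sinica* 8, 1189–1204.

Herrera-Marín, M. (2026). Minimax and adaptive inference for branching ratios under long memory. arXiv:2609.38267.

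Karlin, S. and W. J. Studden (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics.* Interscience.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25, 2547–2554.

Lu, Z., M. Banerjee and G. Michailidis (2017). Intelligent sampling for multiple change-points in exceedingly long time series with rate guarantees. arXiv:1710.07420.

Pötscher, B. M. (2002). Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. *Econometrica* 70, 1035–1065.

Robinson, P. M. (1997). Large-sample inference for nonparametric regression with dependent errors. *Ann. Statist.* 25, 2054–2083.

van Zanten, H. (2007). When is a linear combination of independent fBm's equivalent to a single fBm? *Stochastic Process. Appl.* 117, 57–70.

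Wang, L., L. D. Brown, T. T. Cai and M. Levine (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36, 646–664.
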